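\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gh}{\gamma_{\mathcal H}}
\newcommand{\ga}{\gamma_{\mathcal A}}
\newcommand{\tauh}{\tau_{\mathcal H}}
\newcommand{\taua}{\tau_{\mathcal A}}
\newcommand{\wh}{w^{\mathcal H}}
\newcommand{\wa}{w^{\mathcal A}}
\newcommand{\Vh}{V_{\mathcal H}}
\newcommand{\Va}{V_{\mathcal A}}
\newcommand{\lH}{\mathsf{H}}
\newcommand{\lA}{\mathsf{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Regret}{\mathrm{Regret}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

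\title{The Price of Ignorance in Interactive Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user can steer an engagement-maximizing algorithm by refusing tempting content, provided she knows that something better is available. People usually turn to an algorithm because they lack this knowledge. We ask: \emph{how well can a user align the algorithm when she does not know what it could have shown her?}

In our model the menu changes arbitrarily over time, independently of play, and only the algorithm sees it. The user commits to a rule, may send one free bit per round, and learns about an item only by consuming it. Engagement lengths lie in $[1,L]$ with $L\ge2$, and every item is worth at least a fraction $m\in[0,1)$ of the best item on its menu. We show that the optimal worst-case share of the first-best reward is
\[
\rho=1-\Big(\frac{L}{L-1}+\frac1{1-m}\Big)^{-1}>\frac12
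\]
in the limit of a patient, best-responding algorithm. A ledger rule comes within $O(\delta)$ of this share, up to an arbitrarily small additive error, once the algorithm's horizon is of order $L\delta^{-3}\log(1/\delta)$. The user's own horizon is irrelevant. No rule exceeds $\rho$, even with item previews and costly signals, and if the algorithm's horizon is below $L$, the user can guarantee only the trivial share $m$. A variant of the rule gives an additive guarantee without knowledge of either discount factor, and also works against learning algorithms with low regret. For a fixed catalog whose items can be previewed, we find the exact optimal share for every pair of discount factors. It is smallest when the two parties are equally patient.
\end{abstract}

\section{Introduction}

The time a person spends on an item can be a poor measure of its value to her \citep{kmr}. An algorithm that maximizes this time may therefore work against her. \citet{shirali} asked what the user can do about it. In his model a deliberate system~2 commits to when it will engage, an impulsive system~1 sets the length of engagement, and the algorithm best responds. With a tempting item $a$ and a more rewarding item $b$, a user who cannot sway the first recommendation boycotts $a$ when her horizon exceeds
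\begin{equation}\label{eq:source}
\frac{r(b)}{r(b)-r(a)}\,,
\end{equation}
and she receives $b$ from then on. This critical horizon is the \emph{burden of alignment}.

The boycott rests on the user knowing that $b$ exists and what it is worth. On a feed or in a chatbot, she sees one response and none of the alternatives. A mediocre response may be the best available, or the algorithm may be holding back a better and shorter one. Refusing is a mistake in the first case, and accepting is a mistake in the second. \textbf{We determine how much alignment a user can secure without this knowledge.}

\paragraph{Our setting and model.}
We keep the two systems, the user's power to commit, and the best-responding algorithm. We reverse who is informed. In each round the algorithm sees a menu, which may have any finite size and need not resemble earlier menus. The user never sees the menu and has no prior over it. She decides whether to engage before learning anything about the chosen item, and if she engages she observes a noisy reward and a noisy length. She cannot pay the algorithm, but she may send it one free bit before it chooses. We compare her reward with the first best, in which she consumes the most rewarding item of every menu.

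Two parameters describe the content. Lengths lie in $[1,L]$ with $L\ge2$, and each item has at least $m$ times the mean reward of the best item on its menu. The choice $m=0$ places no restriction on mean rewards in $[0,1]$.

\paragraph{Our results.}
Our main result, Theorem~\ref{thm:main}, identifies the optimal guarantee against a patient algorithm as the share $\rho$ defined by
\begin{equation}\label{eq:rho}
\frac1{1-\rho}=\frac{1}{1-m}+\frac{L}{L-1}\,.
\end{equation}
The first term on the right is the critical horizon \eqref{eq:source} at $r(a)/r(b)=m$. The second is the same expression with lengths in place of rewards. Thus the quantity that measures an informed user's burden also determines an uninformed user's loss. Since $\rho>1/2$, she can secure half of the first best however tempting the content is, provided the algorithm is patient enough. She cannot secure more than $\rho$ at any horizons, even with previews and costly signals.

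There is again a critical horizon, but it belongs to the algorithm. A horizon of $7L\delta^{-3}\ln(1/\delta)$ suffices for the share $\rho-8\delta$, whatever the user's horizon, up to an arbitrarily small additive error. With a horizon below $L$, the user can guarantee only what she gets by always engaging. Memory is also necessary. Stationary strategies, which suffice for an informed user in \citep{shirali}, guarantee at most $\max\{m,1/L\}$.

The rule that attains these bounds treats engagement as a currency. It keeps a ledger that turns the algorithm's total engagement into a salary plus a small commission on the user's reward. The algorithm can earn the full salary while serving her best item on the rounds she asks for it, so the commission settles its choice. A version of the rule needs neither discount factor. It gives an additive guarantee on every window of rounds against any sufficiently patient best responder, and a long-run guarantee against any algorithm with sublinear regret in engagement (Theorem~\ref{thm:free}).

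Finally, we ask when the user's foresight matters. If the catalog is fixed and items can be previewed, the two parties can trade early rounds for late ones. Theorem~\ref{thm:fixed} gives the exact optimal share for every pair of discount factors. For $m=0$, large $L$ and long horizons, it is approximately $\max\{2^{-\beta},1-2^{-\beta}\}$, where $\beta$ is the ratio of the algorithm's horizon to the user's. More foresight can therefore lower the user's guarantee.

\paragraph{Additional related work.}
Our problem is a form of delegation without money \citep{av,kk}. The closest result is by \citet{gs}, who minimize worst-case additive regret in a one-shot problem where an agent proposes projects whose payoffs the principal can verify. Our impossibility argument and our fixed-catalog rule adapt their ideas, and at equal discount factors Theorem~\ref{thm:fixed} is a ratio version of their problem. Our main theorem shows that the optimal ratio of that static problem survives when nothing can be verified, feedback is noisy, and no item need ever appear twice. Work on repeated delegation \citep{hmrs} assumes fixed or i.i.d.\ items that are inspected before acceptance, and competes with the best fixed acceptance set. To our knowledge, no constant share of the first best was known for a single agent without priors, transfers or inspection. The ledger draws on discounted quotas \citep{frankel16} and calibrated contracts \citep{chassang}. Appendix~\ref{app:related} gives details, and Appendix~\ref{app:proofs} contains all proofs.

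\section{Model}

A user and an algorithm interact in rounds $t=0,1,2,\dots$. Throughout, $L\ge2$ and $m\in[0,1)$ are fixed.

\subsection{Model of content}

An \emph{item} $s$ is a distribution over outcomes $(\hat r,y)\in[0,1]\times[1,L]$. Here $\hat r$ is the user's reward and $y$ is the length of engagement, which is set by system~1. We write $r(s)$ and $v(s)$ for their means, so $v(s)$ corresponds to $1/\alpha_\theta(s)$ in \citep{shirali}. An \emph{environment} is an arbitrary sequence of finite nonempty menus $S_0,S_1,\dots$. Let
\[
r_t^*:=\max_{s\in S_t}r(s),\qquad v_t^*:=\max_{s\in S_t}v(s).
\]
We require only that $r(s)\ge m\,r^*_t$ for every $s\in S_t$. An environment is a \emph{fixed catalog} if all its menus are equal.

\subsection{Model of human users}

Each round has four steps.
\begin{enumerate}
\item The user announces a \emph{label}, $\lH$ or $\lA$, at no cost.
\item The algorithm chooses $s_t\in S_t$.
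\item The user's system~2 chooses whether to engage, $e_t\in\{0,1\}$.
\item If $e_t=1$, an outcome $(\hat r_t,y_t)$ is drawn from $s_t$ and the user observes it. She receives $\hat r_t$ and the algorithm receives $y_t$. If $e_t=0$, both receive zero.
\end{enumerate}
The user never observes a menu. She is \emph{blind} if she learns nothing about $s_t$ before step~3, and \emph{sighted} if she learns $r(s_t)$ and $v(s_t)$. Our main positive results are for blind users.

To strengthen the impossibility results, we also consider a \emph{rich interface}. Here the user is sighted, and the algorithm may \emph{preview} items of the current menu, which reveals their means without using a round. The parties may also use public randomness and exchange messages from finite alphabets, at any nonnegative cost to the user. This includes the costly signal of \citep{shirali}.

\subsection{Model of algorithm}

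The algorithm knows the environment and maximizes discounted engagement. It observes labels, engagement decisions and lengths. Whether it also observes rewards makes no difference to our results. Section~\ref{sec:free} covers algorithms that must learn.

The discount factors are $\gh,\ga\in(0,1)$, with horizons $\tauh:=1/(1-\gh)$ and $\taua:=1/(1-\ga)$. We use the normalized weights $\wh_t:=(1-\gh)\gh^t$ and $\wa_t:=(1-\ga)\ga^t$.

\section{Strategies and guarantees}

The user commits to a \emph{rule}, which is a randomized map from her observations to her actions. It may depend on $L,m,\gh,\ga$, but not on the environment. Given a rule, an environment and a policy $\pi$ of the algorithm, define
\[
\Va(\pi):=\sum_t\wa_t\,\E_\pi[e_ty_t],\qquad
\Vh(\pi):=\sum_t\wh_t\,\E_\pi[e_t\hat r_t],\qquad
\OPT:=\sum_t\wh_t\,r_t^* .
\]
A \emph{best response} maximizes $\Va$. One exists, since the algorithm has finitely many choices at each history and payoffs are bounded and discounted \citep{blackwell}.

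\begin{definition}
A share $\bar\rho$ is \emph{attainable} if, for every $\eta>0$, some rule satisfies
\[
\Vh(\pi)\ge\bar\rho\cdot\OPT-\eta
\]
in every environment and for every best response $\pi$.
\end{definition}

Always engaging attains the share $m$. With $\rho$ as in \eqref{eq:rho}, our main result is the following.

\begin{thm}[Optimal guarantee]\label{thm:main}
Let $\gh,\ga\in(0,1)$ and $\delta\in(0,1/16]$.
\begin{enumerate}
\item[(a)] If $\taua\ge7L\delta^{-3}\ln(1/\delta)$, then a blind user can attain $\rho-8\delta$. If also $\gh\le\ga$, she can do so with $\eta=0$.
\item[(b)] No share above $\rho$ is attainable, even with the rich interface.
\item[(c)] If $\taua<L$, then a blind user cannot attain any share above $m$.
\end{enumerate}
\end{thm}

For $m=0$ we have $\rho=L/(2L-1)$. In this case, the algorithm's horizon needed for any fixed share in $(0,1/2)$ is $\Theta(L)$.

\begin{example}
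A chatbot is paid by the length of its conversations. For each query it has several possible answers, which the user cannot judge until she has worked through one. Suppose lengths vary by at most a factor of two and every answer is at least half as useful as the best one. Then $L=2$, $m=1/2$ and $\rho=3/4$.
\end{example}

\begin{example}
A round can be a whole session of bounded length, with the user's intent drawn afresh and her behavior inside the session fixed. An item is then a complete within-session policy, including the way it infers her intent. The benchmark $\OPT$ is what an algorithm with the same information would deliver if it worked for her.
\end{example}

\section{Attaining the guarantee: Algorithm's best response}\label{sec:ledger}

Set
\[
\ell:=1-\frac1L,\qquad p:=\frac{1-m}{\ell+1-m}\,.
\]
Since $\ell\ge1/2$, we have $1-p\ge1/3$. Direct substitution gives
\begin{equation}\label{eq:two}
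\rho\;=\;p+(1-p)\,m\;=\;\frac pL+(1-p)\;=\;1-\ell p .
\end{equation}

These identities explain the rule. Call a policy \emph{compliant} if it shows an item of reward $r^*_t$ on label $\lH$ and an item of length $v_t^*$ on label $\lA$. Fix one such policy, $\pi^\circ$. The user has two ways to obtain $\rho r_t^*$ from it. She can always engage, announcing $\lH$ with probability $p$, which gives the algorithm \emph{at least} $\rho v_t^*$. Or she can always announce $\lH$ and engage with probability $\rho$, which gives the algorithm \emph{at most} $\rho v_t^*$. By switching between the two, she can hold the algorithm's payoff at a target at no cost to herself.

The difficulty is that the target depends on $v_t^*$, which she never sees, and that the algorithm need not comply. She handles both with a ledger $D_t$ that records how much the algorithm has been overpaid.

\subsection{The ledger rule}

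Fix $\delta\in(0,1/16]$. If $p<2\delta$, the rule is to always engage, which earns at least $m\,r_t^*\ge(\rho-2\delta)r_t^*$ in each round. For the rest of this section, assume $p\ge2\delta$. Let
\[
B:=L/\delta,\qquad C:=6L\delta^{-2}\ln(1/\delta).
\]
The rule also takes \emph{commission rates} $k_t\in[0,\delta]$ and a factor $\zeta\in(0,1]$ satisfying
\begin{equation}\label{eq:zeta}
(1-\zeta)\bar D\le\delta,\qquad\text{where }\bar D:=(C+L)/\zeta .
\end{equation}
Starting from $D_0=0$, the user acts as in Table~\ref{tab:rule}, with fresh randomness in each round. She always engages on label $\lA$. She then computes the \emph{salary} $Z_t$ from the table and updates
\begin{equation}\label{eq:ledger}
X_t:=e_ty_t-(1-\delta)Z_t-k_te_t\hat r_t,\qquad D_{t+1}:=(D_t+X_t)/\zeta .
\end{equation}
A blind user observes everything needed for this update.

\begin{table}[h]
\centering
\caption{The three modes of the ledger rule}\label{tab:rule}
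\smallskip
\begin{tabular}{llcccc}
\toprule
Mode & Ledger & $\Pr[\lA]$ & $\Pr[e_t=1\mid\lH]$ & $Z_t$ on $\lH$ & $Z_t$ on $\lA$\\
\midrule
open & $D_t<B$ & $1-p$ & $1$ & $1$ & $y_t$\\
throttled & $B\le D_t\le C$ & $\delta$ & $(\rho-5\delta)/(1-\delta)$ & $p$ & $p+(1-p)y_t/\delta$\\
frozen & $D_t>C$ & $\delta$ & $0$ & $p$ & $p+(1-p)y_t/\delta$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Why the algorithm serves the user}

The first lemma says that the algorithm can neither run up an unbounded debt nor raise its salary by manipulating the mode.

\begin{lemma}[Ledger and salary]\label{lem:ledger}
Under every policy, and for every $t$:
\begin{enumerate}
\item[(i)] $0\le D_t\le\bar D$ and $D_{t+1}\le D_t+X_t+\delta$ surely.
\item[(ii)] Given all play before round $t$, the expectation of $Z_t$ is at most $p+(1-p)v_t^*$, with equality under $\pi^\circ$.
\end{enumerate}
\end{lemma}

The second says that compliance rarely freezes the ledger. Its bound holds in each round separately, so the environment gains nothing by concentrating rewards on particular rounds.

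\begin{lemma}[Value of compliance]\label{lem:comply}
For every $t$, we have $\Pr_{\pi^\circ}[D_t>C]\le3\delta$ and $\E_{\pi^\circ}[e_t\hat r_t]\ge(\rho-8\delta)\,r_t^*$.
\end{lemma}

When the ledger charges interest at the algorithm's own discount rate, the algorithm's objective takes a simple form.

\begin{prop}[Algorithm's best response]\label{prop:br}
Suppose $\zeta=\ga$ satisfies \eqref{eq:zeta}. Then every policy $\pi$ has
\[
\Va(\pi)=(1-\delta)\sum_t\wa_t\,\E_\pi[Z_t]+\sum_t\wa_tk_t\,\E_\pi[e_t\hat r_t].
\]
Consequently, every best response earns at least as much commission (the second sum) as $\pi^\circ$.
\end{prop}

A best response need not be compliant. But compliance already maximizes the salary, so a best response cannot earn less commission. Choosing $k_t$ proportional to $\wh_t/\wa_t$ makes the commission proportional to the user's value, and this yields Theorem~\ref{thm:main}(a).

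\section{Limits of the guarantee: User's best rule}

A user who engages generously with a mediocre item gives the algorithm a reason to hide a better one. The next lemma is a dynamic form of this observation of \citet{gs}. For a probability vector $\omega=(\omega_t)_{t\ge0}$ and $z\ge0$, define
\begin{align*}
F_\omega(z)&:=\max\Big\{\sum_t\omega_tx_t\;:\;x_t\in[0,1],\ \sum_t\wa_tx_t\le z\Big\},\\
\Phi(\omega)&:=\max_{u\in[0,1]}\ \min\Big\{F_\omega(u),\ m+(1-m)\,F_\omega\Big(\frac{1-u}{\ell}\Big)\Big\}.
\end{align*}
Thus $F_\omega(z)$ is the largest $\omega$-share of the rounds that uses at most a share $z$ of the algorithm's discounted time. It is nondecreasing and concave, and it equals $1$ for $z\ge1$. It is also continuous, at $0$ by dominated convergence.

For $\omega=\wa$ we have $F_\omega(z)=\min\{z,1\}$. By \eqref{eq:two}, the two terms in the minimum then meet at $u=\rho$. One is nondecreasing in $u$ and the other nonincreasing, so
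\begin{equation}\label{eq:phi}
\Phi(\wa)=\rho .
\end{equation}

\begin{lemma}[Hiding an item]\label{lem:hide}
Let $c_t\in[0,1]$ with $M:=\sum_t\wh_tc_t>0$, and let $\omega_t:=\wh_tc_t/M$. For $\mu\in(m,1)$, let $a_t$ and $b_t$ be the deterministic items $(\mu c_t,L)$ and $(c_t,1)$. Consider the environment with menus $\{a_t\}$ and the environment with menus $\{a_t,b_t\}$. Suppose a rule, possibly using the rich interface, gives $\Vh\ge\bar\rho\cdot\OPT-\eta$ at a best response in each of them. Then
\[
\bar\rho\le\Phi(\omega)+(\mu-m)+\frac{\eta}{\mu M}\,.
\]
\end{lemma}

The environment can choose $c_t$ to cancel any difference between the two discount factors, and this yields Theorem~\ref{thm:main}(b). Signals cannot remove the loss, because the user has nothing to tell the algorithm that it does not already know.

The ledger rule also uses memory, and this is unavoidable. Call a rule \emph{stationary} if, as in \citep{shirali}, the probability of engaging depends only on the current item.

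\begin{prop}[Stationary rules]\label{prop:stat}
No share above $\max\{m,1/L\}$ is attainable by stationary rules, even for a sighted user and fixed catalogs.
\end{prop}

\section{One rule serves all long horizons and learning algorithms}\label{sec:free}

The rule behind Theorem~\ref{thm:main}(a) uses the exact value of $\ga$. When $\gh>\ga$ its commission is also very small, so it relies on exact optimization. We can remove both requirements at the price of an additive error.

The \emph{block rule} runs the ledger rule with $\zeta=1$ and $k_t=\delta$, and resets the ledger to zero every
\[
N:=\big\lceil7L\delta^{-4}\ln(1/\delta)\big\rceil
\]
rounds. It is blind and depends only on $L$, $m$ and $\delta$. For any policy $\pi$, let
\[
\Regret_T(\pi):=\sum_{t<T}\big(\E_{\pi^\circ}[e_ty_t]-\E_\pi[e_ty_t]\big).
\]
This is at most the algorithm's regret in engagement against its best policy.

\begin{thm}[Guarantee without discount factors]\label{thm:free}
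Let $\delta\in(0,1/16]$. Under the block rule, the following hold in every environment.
\begin{enumerate}
\item[(a)] If $\taua\ge N/\delta$, then for every best response $\pi$ and every interval $I$ of rounds,
\[
\sum_{t\in I}\E_\pi[e_t\hat r_t]\ge\rho\sum_{t\in I}r_t^*-10\delta|I|-2N .
\]
\item[(b)] For every policy $\pi$ and every multiple $T$ of $N$,
\[
\sum_{t<T}\E_\pi[e_t\hat r_t]\ge\rho\sum_{t<T}r_t^*-9\delta T-\frac{\max\{\Regret_T(\pi),0\}}{\delta}\,.
\]
\end{enumerate}
\end{thm}

Part (b) assumes nothing about what the algorithm knows. For example, on a fixed catalog of $n$ items, $\pi^\circ$ can be taken to be one of the $n^2$ maps from labels to items, and blocks are independent trials of such a map. An algorithm that runs a no-regret bandit method over these maps, one block per trial, has $\Regret_T\le o(T)$. It then delivers the guarantee without knowing the user's rewards or how her ledger works.

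\section{A fixed catalog makes foresight matter}

When the catalog is fixed, the user can give the algorithm the rounds it values most and keep those she values most. The gain from this trade can be computed exactly.

\begin{thm}[Optimal guarantee for fixed catalogs]\label{thm:fixed}
Let $\gh,\ga\in(0,1)$, and restrict environments to fixed catalogs. With the rich interface and free labels, the largest attainable share is exactly $\Phi(\wh)$. One opening preview of two items suffices. A sighted user with no previews can attain $\gh^2\,\Phi(\wh)$.
\end{thm}

\begin{corollary}\label{cor:fixed}
We have $\Phi(\wh)\ge\rho$, with equality when $\gh=\ga$. If $m=0$, then with $z:=L/(2L-1)$ and $\beta:=\ln\gh/\ln\ga$,
\[
\Big|\,\Phi(\wh)-\max\big\{z^\beta,\ 1-(1-z)^\beta\big\}\Big|\le\frac1{\tauh}\,.
\]
\end{corollary}

For long horizons, $\beta\approx\taua/\tauh$. Take $m=0$ and $L$ large. A user more patient than the algorithm cedes the early rounds, and she needs $\tauh\approx\taua\ln2/\varepsilon$ to reach the share $1-\varepsilon$. Her burden is thus measured in multiples of the algorithm's horizon. A less patient user takes the early rounds and repays later, which her commitment makes credible. The worst case is equal patience, where there is nothing to trade.

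\section{Discussion}

Removing the user's knowledge of the catalog changes the nature of interactive alignment. When content changes freely, full alignment is out of reach at every horizon. Yet a user who can commit, and who faces a patient algorithm, still secures half of the first best without inspecting a single item in advance. This suggests that an algorithm tuned for long-term engagement is one that its users can bargain with, whereas a short-sighted one may be impossible to steer.

Our results have limits. They assume commitment, and a ledger is more plausibly kept by software acting for the user than by the user herself. They also assume a free one-bit label, nonnegative rewards, bounded lengths, and menus that do not react to past consumption. In particular, geometric lengths and habit formation are not covered. The dependence on $L$ in Theorem~\ref{thm:main}(a) is optimal, but we have not shown that the dependence on $\delta$ is, and we have not optimized the constants.

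\appendix

\section{Extended review of related work}\label{app:related}

Strategic users of recommender systems have been studied as followers \citep{haupt,cen} and as leaders \citep{shirali}. In those models the user holds the private information. \citet{shirali} lists two simplifications as limitations: users know their rewards, and the algorithm knows their strategies. Theorem~\ref{thm:main} removes the first, and Theorem~\ref{thm:free}(b) replaces the second by a regret condition. Since our algorithm is informed about the user, the competition among user types in his model does not arise here.

In delegated choice \citep{av}, a known prior yields a factor-two approximation to the first best \citep{kk}. Prior-independent guarantees have been obtained from competition among several agents \citep{hrs}. Prior-free delegation with a one-dimensional state is studied in \citep{he}. For a single agent with verifiable projects, \citet{gs} characterize minimax regret. They show that the agent's payoff must be monotone in the set he proposes, and that the principal can deliver this payoff by mixing two projects. They also give the example of an even split between the two parties' favorites. Lemma~\ref{lem:hide} and the rule in Theorem~\ref{thm:fixed} build on these ideas. The gain from unequal discounting is the intertemporal trade of \citet{lp}.

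In repeated delegated choice, \citet{hmrs} obtain sublinear regret for an undiscounted principal by delaying her reactions until a discounting agent behaves almost myopically. Our rule does the opposite, and it needs the agent to be patient. The prior-free mechanisms of \citep{chj,crs} compete with a fixed policy in hindsight, whereas we compete with the first best.

Holding an agent's total payoff fixed so that he is willing to serve the principal is the idea behind linking and quota mechanisms \citep{js,frankel14,frankel16}. Those mechanisms set the quota from a known model, while ours must elicit it in every round. Linear commissions are robust for the reasons given by \citet{carroll}. \citet{chassang} implements them without priors through a running account, using money. Our user pays only by consuming, so paying the algorithm interferes with her own reward. This is why a constant share is lost. The proof of Lemma~\ref{lem:comply} is an exponential drift argument in the style of \citep{hajek}.

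\section{Missing proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ledger}]
(i) We use induction on $t$. In every mode, $0\le Z_t\le L/\delta$ and $0\le k_t\hat r_t\le\delta y_t$.

In the open mode, $e_t=1$ and $Z_t\le y_t$, so $X_t\ge\delta y_t-k_t\hat r_t\ge0$. In the other modes, $X_t\ge-Z_t\ge-B\ge-D_t$. Hence $D_{t+1}\ge0$.

We always have $X_t\le L$, so $D_t\le C$ implies $D_{t+1}\le\bar D$. Now suppose $C<D_t\le\bar D$. On label $\lH$ we have $X_t=-(1-\delta)p$. On label $\lA$,
\[
X_t\le-(1-\delta)p+y_t\Big(1-\frac{(1-\delta)(1-p)}{\delta}\Big)\le-(1-\delta)p,
\]
because $(1-\delta)(1-p)\ge\frac{15}{16}\cdot\frac13>\delta$. Since $p\ge2\delta$, both cases give $X_t\le-\delta$. By \eqref{eq:zeta}, $D_{t+1}\le(\bar D-\delta)/\zeta\le\bar D$.

Finally, $D_{t+1}-D_t-X_t=(1-\zeta)D_{t+1}\le(1-\zeta)\bar D\le\delta$.

(ii) Condition on both parties' histories before round $t$. This determines the mode. Let $\bar v\le v_t^*$ be the expected length of the item that the policy chooses if the label is $\lA$. The user always engages on that label. In the open mode, the expectation of $Z_t$ is therefore $p+(1-p)\bar v$. In the other modes it is $p+\delta\cdot(1-p)\bar v/\delta$, which is the same. Under $\pi^\circ$ we have $\bar v=v_t^*$.
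\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comply}]
The policy is $\pi^\circ$ throughout. Write $\E_t$ for expectation given all play before round $t$, and write $v:=v_t^*\in[1,L]$. By Lemma~\ref{lem:ledger}(ii), \eqref{eq:two} and $v/L\le1\le v$,
\[
\rho v\le\E_t[Z_t]=p+(1-p)v\le v .
\]
Let $Y:=X_t+\delta$, so that $D_{t+1}\le D_t+Y$ by Lemma~\ref{lem:ledger}(i).

\emph{First moment.} In the open mode, $\E_t[Y]\le v+\delta$. In the other modes the user engages with probability at most $\delta+(\rho-5\delta)$, and every item has mean length at most $v$. Hence
\[
\E_t[Y]\le(\rho-4\delta)v-(1-\delta)\rho v+\delta\le-2\delta v .
\]

\emph{Second moment.} The variable $X_t$ is the difference of a number in $[0,e_ty_t]$ and a number in $[0,Z_t]$. Therefore
\[
X_t^2\le(e_ty_t)^2+Z_t^2\le L\,e_ty_t+(L/\delta)Z_t .
\]
It follows that $\E_t[Y^2]\le2Lv(1+1/\delta)+2\delta^2\le3Lv/\delta$, using $\delta\le1/16$.

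\emph{Exponential moment.} Let $\sigma:=\delta^2/(3L)$. Then $\sigma Y\le\sigma(L+\delta)\le1$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\E_t[e^{\sigma Y}]\le1+\sigma\,\E_t[Y]+\sigma\delta v .
\]
Outside the open mode, this is at most $1-\sigma\delta v$. In the open mode it is at most $1-\sigma\delta v+2\sigma v$, and there $e^{\sigma D_t}\le e^{\sigma B}=e^{\delta/3}\le3/2$. So in every mode,
\[
\E_t[e^{\sigma D_{t+1}}]\le(1-\sigma\delta v)\,e^{\sigma D_t}+3\sigma v .
\]
The number $v$ is deterministic, and $\sigma\delta v<1$. If $\E[e^{\sigma D_t}]\le3/\delta$, then
\[
\E[e^{\sigma D_{t+1}}]\le(1-\sigma\delta v)\frac3\delta+3\sigma v=\frac3\delta .
\]
As $D_0=0$, this bound holds for all $t$. Since $e^{-\sigma C}=\delta^2$, Markov's inequality gives $\Pr[D_t>C]\le3\delta$.

\emph{Reward.} In the open mode, $\E_t[e_t\hat r_t]\ge pr_t^*+(1-p)mr_t^*=\rho r_t^*$. In the throttled mode, $\E_t[e_t\hat r_t]\ge(\rho-5\delta)r_t^*$. Hence $\E[e_t\hat r_t]\ge(1-3\delta)(\rho-5\delta)r_t^*\ge(\rho-8\delta)r_t^*$.
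\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:br}]
With $\zeta=\ga$, the update \eqref{eq:ledger} gives $\ga^tX_t=\ga^{t+1}D_{t+1}-\ga^tD_t$. The ledger starts at zero and is bounded, so $\sum_t\wa_tX_t=0$ on every path. Substituting the definition of $X_t$ and taking expectations proves the identity.

By Lemma~\ref{lem:ledger}(ii), the first sum is maximized by $\pi^\circ$. A best response has $\Va(\pi)\ge\Va(\pi^\circ)$, so its second sum is at least that of $\pi^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $p<2\delta$, always engaging suffices. Otherwise, take $\zeta=\ga$. Condition \eqref{eq:zeta} then reads $\taua\ge1+(C+L)/\delta$, and this follows from $\taua\ge7L\delta^{-3}\ln(1/\delta)$.

If $\gh\le\ga$, let $T:=\infty$. Otherwise, choose a finite $T\ge1$ with $\gh^T\le\eta$. In both cases $\wh_t/\wa_t$ is bounded on $t<T$. We can therefore choose $\kappa>0$ such that $k_t:=\kappa\,\wh_t/\wa_t\le\delta$ for all $t<T$. Set $k_t:=0$ for $t\ge T$.

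The commission now equals $\kappa\sum_{t<T}\wh_t\,\E[e_t\hat r_t]$. By Proposition~\ref{prop:br} and Lemma~\ref{lem:comply}, every best response $\pi$ satisfies
\[
\Vh(\pi)\ge\sum_{t<T}\wh_t\,\E_{\pi^\circ}[e_t\hat r_t]\ge(\rho-8\delta)\sum_{t<T}\wh_tr_t^*\ge(\rho-8\delta)\,\OPT-\gh^T,
\]
where $\gh^\infty=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
In the first environment, let $x_t$ be the probability of engagement in round $t$ under the given best response, and let $u:=\sum_t\wa_tx_t$. The algorithm's value is $Lu$. The user's value is at most $\mu M F_\omega(u)$, since message costs can only lower it, and $\OPT=\mu M$. Therefore
\[
\bar\rho\le F_\omega(u)+\frac{\eta}{\mu M}\,.
\]

In the second environment, the algorithm can act exactly as in the first and never show or preview $b_t$. The user's observations then have the same distribution as before. So the best response earns at least $Lu$.

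Under this best response, let $x_t'$ be the probability that the user engages with $b_t$. She engages with $a_t$ with probability at most $1-x'_t$, so
\[
Lu\le\sum_t\wa_t\big(x_t'+L(1-x_t')\big),\qquad\text{that is,}\qquad\sum_t\wa_tx_t'\le\frac{1-u}{\ell}\,.
\]
Her value is at most $M\sum_t\omega_t\big(x_t'+\mu(1-x_t')\big)$, and $\OPT=M$. Therefore
\[
\bar\rho\le\mu+(1-\mu)F_\omega\Big(\frac{1-u}\ell\Big)+\frac\eta M
\le m+(1-m)F_\omega\Big(\frac{1-u}\ell\Big)+(\mu-m)+\frac{\eta}{\mu M}\,.
\]
Taking the smaller of the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $T\ge1$. Let $c_t:=c\,\wa_t/\wh_t$ for $t<T$ and $c_t:=0$ for $t\ge T$, where $c>0$ is small enough that every $c_t\le1$. Then $\omega_t\le\wa_t/(1-\ga^T)$ for all $t$. Hence $F_\omega\le F_{\wa}/(1-\ga^T)$, and \eqref{eq:phi} gives $\Phi(\omega)\le\rho/(1-\ga^T)$.

If $\bar\rho$ is attainable, Lemma~\ref{lem:hide} applies for every $\eta>0$ and $\mu\in(m,1)$. Letting $\eta\to0$, then $\mu\downarrow m$, and then $T\to\infty$ gives $\bar\rho\le\rho$.
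\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $S_0$ contain the deterministic items $a=(m,L)$ and $b=(1,1)$. Let every later menu contain only $(0,1)$. Then $\OPT=\wh_0$.

Fix a blind rule and a policy under which the user engages with $b$ with positive probability. Modify the policy to show $a$ whenever it would have shown $b$, and otherwise to continue as before. The user's decision in round $0$ is unaffected, because she is blind. If she does not engage, nothing changes. If she engages, the switch gains the algorithm $(1-\ga)(L-1)$ in round $0$. It loses at most $\sum_{t\ge1}\wa_t=\ga$ afterwards.

The net gain is positive when $\taua<L$. So under a best response the user never engages with $b$, and $\Vh\le m\cdot\OPT$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Take deterministic items $a=(\mu,L)$ and $b=(1,1)$ with $\mu\in(m,1)$. Let $f(a)$ be the probability of engaging with $a$ under a stationary rule that guarantees $\bar\rho\cdot\OPT-\eta$. The catalog $\{a\}$ forces $\bar\rho\le f(a)+\eta/\mu$.

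If $f(a)\le1/L$, this gives $\bar\rho\le1/L+\eta/\mu$. If $f(a)>1/L$, then on the catalog $\{a,b\}$ the item $a$ earns the algorithm $f(a)L>1$, while $b$ earns at most $1$. The algorithm always shows $a$, so $\bar\rho\le\mu+\eta$. Let $\eta\to0$ and then $\mu\downarrow m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
If $p<2\delta$, the user always engages and both claims are immediate. Assume $p\ge2\delta$.

Since $\zeta=1$ satisfies \eqref{eq:zeta}, Lemmas~\ref{lem:ledger} and~\ref{lem:comply} apply within each block. In particular, the ledger stays in $[0,C+L]\subseteq[0,\delta^2N]$.

Number the rounds of one block by $0,\dots,N-1$, and let $D_N$ be the ledger just before the reset. For any $\gamma\in(0,1]$, summation by parts and $D_0=0$ give
\[
\sum_{t<N}\gamma^tX_t=\gamma^{N-1}D_N+\sum_{t=1}^{N-1}(\gamma^{t-1}-\gamma^t)D_t\in[0,\delta^2N],
\]
because the coefficients are nonnegative and sum to one. Apply this to both $\pi$ and $\pi^\circ$, substitute the definition of $X_t$, and use Lemma~\ref{lem:ledger}(ii). We obtain
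\begin{equation}\label{eq:block}
\delta\sum_{t<N}\gamma^t\big(\E_{\pi^\circ}[e_t\hat r_t]-\E_\pi[e_t\hat r_t]\big)
\le\delta^2N+\sum_{t<N}\gamma^t\big(\E_{\pi^\circ}[e_ty_t]-\E_\pi[e_ty_t]\big).
\end{equation}

For (b), take $\gamma=1$, sum \eqref{eq:block} over the first $T/N$ blocks, and apply Lemma~\ref{lem:comply} with $r_t^*\le1$.

For (a), take $\gamma=\ga$. We claim that the last sum in \eqref{eq:block} is nonpositive when $\pi$ is a best response. Consider the policy that follows $\pi$ before the block and $\pi^\circ$ during it. After the block, it follows $\pi$ on a history in which the block is replaced by an internal simulation of $\pi$'s play. The algorithm can run this simulation because it knows the rule and the environment. The user restarts with fresh randomness in each block, so this policy has the same expected payoff as $\pi$ in all other blocks. Optimality of $\pi$ proves the claim.

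For $t<N$ we have $1\ge\ga^t\ge1-N/\taua\ge1-\delta$. So \eqref{eq:block} and Lemma~\ref{lem:comply} give
\[
\sum_{t<N}\E_\pi[e_t\hat r_t]\ge(1-\delta)(\rho-8\delta)\sum_{t<N}r_t^*-\delta N\ge\rho\sum_{t<N}r_t^*-10\delta N .
\]
An interval $I$ consists of whole blocks and at most $2N$ other rounds. Summing over the whole blocks proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The upper bound is Lemma~\ref{lem:hide} with $c_t\equiv1$, letting $\eta\to0$ and then $\mu\downarrow m$.

For the lower bound, write $F:=F_{\wh}$, and let $r^*$ and $v^*$ be the catalog's largest reward and length. Fix $u\in(0,1)$ and $\varepsilon\in(0,1-u)$. The user asks for a preview of two items, possibly equal, and never engages if none is given. Let $b$ be a previewed item of largest reward $R$, and let $a$ be one of largest length $V$. She recognizes items by their means. Define
\[
u':=u+\varepsilon R\in(0,1),\qquad\nu:=\frac{v(b)}{V}\in[1/L,1],\qquad
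z:=\begin{cases}u'/\nu,&\nu\ge u',\\[2pt](1-u')/(1-\nu),&\nu<u'.\end{cases}
\]
In both cases $z\in(0,1]$. Choose $x_t\in[0,1]$ with $\sum_t\wa_tx_t=z$ and $\sum_t\wh_tx_t=F(z)$.

In round $t$ the user announces $\lH$ with probability $x_t$. On $\lH$ she engages if and only if $b$ is shown. On $\lA$ she engages if and only if $\nu<u'$ and $a$ is shown.

After the preview, the algorithm's largest possible value is $z\nu V$ in the first case and $(z\nu+1-z)V$ in the second. Both equal $(u+\varepsilon R)V$. Lengths are positive, so this value is achieved only by almost surely showing the acceptable item whenever there is one. The value is strictly increasing in both $R$ and $V$. Hence every best response previews items with $R=r^*$ and $V=v^*$, and then shows the acceptable items.

In the first case $z\ge u$, and the user receives $r^*F(z)\ge r^*F(u)$. In the second case $1-\nu\le\ell$, so $z\ge(1-u-\varepsilon)/\ell$. Since $r(a)\ge mr^*$, she receives at least
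\[
r^*\Big(m+(1-m)F\Big(\frac{1-u-\varepsilon}{\ell}\Big)\Big).
\]
We have $\OPT=r^*\le1$ and $F$ is continuous. Suitable $u$ and $\varepsilon$ therefore give $\Vh\ge\Phi(\wh)\cdot\OPT-\eta$ for any $\eta>0$.

Without previews, the user declines the first two items, treats them as the preview, and starts the same rule in round $2$. This multiplies the algorithm's values by $\ga^2$ and hers by $\gh^2$, and changes nothing else.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Write $F:=F_{\wh}$. Constant sequences $x_t$ show that $F(z')\ge\min\{z',1\}$ for all $z'\ge0$, with equality when $\gh=\ga$. Together with \eqref{eq:phi}, this proves the first claim.

For $m=0$, the arguments $u$ and $(1-u)/\ell$ coincide at $u=1/(1+\ell)=z$. As $F$ is nondecreasing, $\Phi(\wh)=F(z)$. The maximum defining $F$ is a fractional knapsack problem, solved by taking rounds in decreasing order of $\wh_t/\wa_t$.

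If $\gh\ge\ga$, then $\beta\le1$ and the latest rounds come first. So $F(\ga^k)=\gh^k=(\ga^k)^\beta$ for every integer $k\ge0$. If $\gh\le\ga$, then $\beta\ge1$ and the earliest rounds come first. So $F(1-\ga^k)=1-\gh^k=1-(\ga^k)^\beta$.

In each case $F$ agrees at these points with the increasing function $z'\mapsto\max\{z'^\beta,1-(1-z')^\beta\}$. The values at consecutive points differ by at most $1-\gh$. The two functions therefore differ by at most $1/\tauh$ on $(0,1)$.
\end{proof}

\end{document}
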